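\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Top}{\operatorname{Top}_k}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\wa}[1]{\mathsf A\!\left[#1\right]}

\begin{document}
\title{The Error Floor of Over-the-Air FL with Compression and Clipping: Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AirFL-Clip-Comp is an over-the-air federated learning protocol that saves bandwidth by Top-$k$ sparsification with memory and meets an instantaneous power budget $P$ by norm clipping. Its known convergence bound for smooth non-convex losses has an error floor that exceeds $G^2$, the squared gradient bound, at every power. We determine how the floor actually depends on the system parameters, for the same protocol, assumptions and performance measure. First, we prove an explicit offline bound whose floor decays with $P$ and is zero once $P\ge36Q^2G^2d/k$, where $d$ is the model dimension and $Q$ the number of local steps. The order of this threshold is optimal. Second, in the power-limited regime, we give upper and lower bounds on the worst-case floor. They match up to universal constants, except for a factor $\ln^3(ed/k)$ in one range of powers. They reveal a phase transition: data heterogeneity $\sigma_g$ creates a floor below a power of order $Q^2\sigma_g^2d/k$, and does not affect its order above that power.
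\end{abstract}

\section{Introduction}

In federated learning (FL), devices train a common model by repeatedly sending updates to a server \cite{mcmahan}. Over-the-air FL (\emph{AirFL}) lets the wireless channel add up these updates. To fit the channel, an update can be sparsified and linearly compressed \cite{amiri}, and its norm can be clipped \cite{cao}. Wen, Xing and Simeone \cite{wen} combined these operations into \emph{AirFL-Clip-Comp} and bounded its time-averaged squared gradient norm. With $\lambda=k/d$, their bound has a non-vanishing term of order at least
\begin{equation}\label{eq:old}
\frac{G^2}{\lambda^2}\Big(1+\frac{QG}{\lambda\sqrt P}\Big).
\end{equation}
That term is never below $8\sqrt2\,G^2$, whereas the squared gradient norm never exceeds $G^2$. It therefore leaves open whether the protocol converges and how much power it needs.

Each of the two operations is well understood in isolation. Sparsification with memory causes no floor \cite{stich,basu}. Clipping does cause one \cite{chen}, and its effect on federated averaging is studied in \cite{zhang}. The closest tight result is due to Koloskova, Hendrikx and Stich \cite{kolo}. For one device without sparsification, with threshold $c$ and noise variance $s^2$, they show that the attainable gradient norm is of order $\min\{s,s^2/c\}$. The clipping bias can also be removed by different algorithms, which clip dense differences from control variates \cite{clip21,islamov}.

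These analyses do not cover the composition. The memory releases many rounds of gradients at once, so the vector that gets clipped is a biased and history-dependent estimate of the gradient. Its norm can also be much larger than that of any gradient. Our contributions are as follows.
\begin{itemize}
\item We prove a finite-time bound for AirFL-Clip-Comp at every power. Above a power of order $(Q\sigma_l^2+Q^2\sigma_g^2)/\lambda$, where $\sigma_l^2$ is the gradient variance, it replaces \eqref{eq:old} by
$\frac{\sigma_l^4}{2P}\max\{1,12QG/\sqrt{\lambda P}\}$. Above $36Q^2G^2/\lambda$ there is no floor.
\item We characterize the worst-case floor in the power-limited regime, jointly in $P$, $\lambda$, $Q$, $G$, $\sigma_l$ and $\sigma_g$. To our knowledge, these are the first matching bounds for clipping combined with sparsification.
\end{itemize}

Sec.~II sets up the model and Sec.~III recalls the protocol. Sec.~IV states the results, Sec.~V discusses them, and Sec.~VI lists what remains open. Complete proofs are in the appendices.

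\section{System Model}

We use the model of \cite{wen}, with one server and $R$ devices. Norms are Euclidean unless marked otherwise.

\subsection{Learning Protocol}
The goal is to minimize $f=\frac1R\sum_{i=1}^Rf_i$ over $\mathbb R^d$. We assume that $F_0=f(\theta_0)-\inf f$ is finite. In round $t=0,\dots,T-1$, device $i$ sets $\theta_i^{t,0}=\theta_t$ and computes
\[
\theta_i^{t,q+1}=\theta_i^{t,q}-\eta_t\hat\nabla f_i(\theta_i^{t,q}),\quad 0\le q<Q,
\qquad \Delta_{i,t}=\theta_t-\theta_i^{t,Q}.
\]
Each stochastic gradient $\hat\nabla f_i$ uses a fresh, independent mini-batch.

\subsection{Communication Model}
Each device sends a vector in $\mathbb R^M$ with squared norm at most $P$. The server receives the sum of these vectors plus $\mathcal N(0,\sigma^2I)$ noise. The downlink is error-free.

\section{AirFL with Power Control via Clipping}

Let $\clip(x,c)=\min\{1,c/\|x\|\}\,x$. The operator $\Top$ keeps the $k$ entries of largest magnitude, with ties going to the smaller index. In AirFL-Clip-Comp, device $i$ starts with memory $m_{i,0}=0$ and forms
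\[
\tilde x_{i,t}=\clip\big(\eta_t^{-1}\Top(m_{i,t}+\Delta_{i,t}),\sqrt P\big),\qquad
m_{i,t+1}=m_{i,t}+\Delta_{i,t}-\Top(m_{i,t}+\Delta_{i,t}).
\]
It transmits $\mathbf A_t\tilde x_{i,t}$, where the common $M\times d$ matrix $\mathbf A_t$ has spectral norm at most one. The server computes an estimate $\hat x_t$ of $\sum_i\tilde x_{i,t}$ and sets $\theta_{t+1}=\theta_t-\eta_t\hat x_t/R$. The case $k=d$, $\mathbf A_t=I$ is called AirFL-Clip.

\section{Main Results}

\subsection{Convergence Analysis}
We work under the four assumptions of \cite{wen}.

\begin{assumption}[Smoothness]
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Stochastic Gradients]
For all $i$ and $\theta$, we have $\E\hat\nabla f_i(\theta)=\nabla f_i(\theta)$, $\E\|\hat\nabla f_i(\theta)-\nabla f_i(\theta)\|^2\le\sigma_l^2$ and $\|\hat\nabla f_i(\theta)\|\le G$.
\end{assumption}
\begin{assumption}[Heterogeneity]
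For all $i$ and $\theta$, we have $\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\sigma_g$.
\end{assumption}
\begin{assumption}[Estimation Error]
Given the history before round $t$, the error $\hat x_t-\sum_i\tilde x_{i,t}$ has zero mean and second moment at most $d\,v_t$, where $v_t$ is deterministic.
\end{assumption}

The conditional form of Assumption 4 is the one used in the proof in \cite{wen}. We do not need the error to be uncorrelated with the signal. For example, let $\mathbf A_t$ consist of $M$ distinct rows of an orthogonal matrix, drawn uniformly in each round. Applying $(d/M)\mathbf A_t^{\mathsf T}$ to the received vector then satisfies the assumption with $dv_t=(d/M-1)R^2P+d^2\sigma^2/M$.

Define the per-step quantities
\[
c=\frac{\sqrt P}{Q},\quad s=\frac{\sigma_l}{\sqrt Q},\quad \varsigma=\sqrt{s^2+\sigma_g^2},\quad
\gamma_t=Q\eta_t,\quad \nu_t=\frac{\sqrt{dv_t}}{RQ},
\]
together with
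\[
\Sigma_T=\sum_{t<T}\gamma_t,\quad B=\frac{4G}{\lambda},\quad \rho=\frac{c\sqrt\lambda}{12},\quad
\Gamma=\min\Big\{1,\frac\rho G\Big\}.
\]
The performance measure of \cite{wen} is
$\mathcal G_T=\Sigma_T^{-1}\sum_{t<T}\gamma_t\E\|\nabla f(\theta_t)\|^2$.
We allow any deterministic learning rates with
\begin{equation}\label{eq:step}
L\gamma_0\le1/8,\qquad 1\le\gamma_{t-1}/\gamma_t\le1+\lambda/4 .
\end{equation}
This includes constant rates and all the rates $\eta_t\propto1/(a+t)$ allowed in \cite{wen}.

\begin{theorem}[Convergence]\label{th:conv}
Let Assumptions 1--4 and \eqref{eq:step} hold.

(i) If $c\sqrt\lambda<6G$, then
\begin{equation}\label{eq:main}
\mathcal G_T\le
\underbrace{\frac{2F_0}{\Gamma\Sigma_T}}_{\text{initialization}}
+\underbrace{\frac{2L}{\Gamma\Sigma_T}\sum_{t<T}\gamma_t^2\nu_t^2}_{\text{estimation}}
+\underbrace{\frac{14Z}{\Gamma\Sigma_T}}_{\text{memory and local steps}}
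+\underbrace{\frac{\Lambda}{\Gamma}}_{\text{floor}},
\end{equation}
where $Z=B^2\big(\gamma_0+L\sum_{t<T}\gamma_t^2(1+\nu_t/c)\big)$ and
\[
\Lambda=\begin{cases}s^4/(2c^2)=\sigma_l^4/(2P)&\text{if }c\sqrt\lambda\ge12\varsigma,\\
\min\{\varsigma^2/4,\ c\varsigma\}&\text{otherwise.}\end{cases}
\]

(ii) If $c\sqrt\lambda\ge6G$, then clipping is never active, and
\[
\mathcal G_T\le\frac1{\Sigma_T}\Big(2F_0+4L\sum_{t<T}\gamma_t^2\Big(\frac{s^2}R+\nu_t^2\Big)+4L^2B^2\sum_{t<T}\gamma_t^3\Big).
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:conv}.\end{IEEEproof}

Given the sequence $v_t$, both bounds can be evaluated before training. For bounded $v_t$ and a constant learning rate proportional to $T^{-1/2}$, every term other than the floor is $O(T^{-1/2})$.

\subsection{The Worst-Case Error Floor}
Fix the system parameters, a bounded sequence $v_t$, and a schedule $\eta_t\propto1/(a+t)$ that satisfies \eqref{eq:step}. The worst-case floor is
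\[
\mathcal G_\infty=\sup_{\bar F<\infty}\ \limsup_{T\to\infty}\ \sup\ \mathcal G_T .
\]
The inner supremum is over all losses, stochastic gradients and estimation errors that satisfy Assumptions 1--4 with $F_0\le\bar F$. Thus no offline bound under these assumptions can have a smaller $F_0$-independent floor. Put
\[
\Lambda_l=\min\{cs,\ s^4/c^2\},\qquad \Lambda_g=\sigma_g\min\{\sigma_g,c\},\qquad H=\ln(e/\lambda).
\]
From here on, $C$ denotes a universal constant whose value may change between occurrences.

\begin{theorem}[Upper Bound]\label{th:up}
For all values of the parameters,
\[
\mathcal G_\infty\le\min\Big\{G^2,\ \frac C\Gamma\Big(H^3\Lambda_l+\Lambda_g\,\mathbf 1\{c\sqrt\lambda<24\sigma_g\}\Big)\Big\}.
\]
The factor $H^3$ can be omitted unless $\sigma_g<s<c<17s/\sqrt\lambda$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:up}.\end{IEEEproof}

\begin{theorem}[Lower Bound]\label{th:low}
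Let $d\ge2$. The following bounds hold even with zero estimation error.

(a) If $G\ge8Q\max\{c,s\}$, then $\mathcal G_\infty\ge C^{-1}\min\{G^2,\Lambda_l/\Gamma\}$.

(b) If $R\ge3$, $\sigma_g\le G$ and $c\sqrt\lambda\le\sigma_g/20$, then $\mathcal G_\infty\ge C^{-1}\min\{G^2,\Lambda_g/\Gamma\}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:low}.\end{IEEEproof}

Call the system \emph{power-limited} if $G\ge\max\{8\sqrt P,\,8\sqrt Q\sigma_l,\,\sigma_g\}$. For such a system with $R\ge3$ and $d\ge2$, Theorems \ref{th:up} and \ref{th:low} give
\[
\mathcal G_\infty\asymp\min\Big\{G^2,\ \frac{QG}{\sqrt{\lambda P}}\,\Lambda_*\Big\},\qquad
\Lambda_*=\begin{cases}\Lambda_l+\Lambda_g&\text{if }\sqrt{\lambda P}\le Q\sigma_g/20,\\
\Lambda_l&\text{if }\sqrt{\lambda P}\ge24Q\sigma_g.\end{cases}
\]
Here $\asymp$ hides universal constants, and also $H^3$ in the range named in Theorem \ref{th:up}.

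\section{Discussions}

Consider $Q=1$, $R\ge3$, $d\ge2$ and $\sigma_l\le\sigma_g\le G$. No logarithm is lost in this case, and the floor is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c}
Power & Order of $\mathcal G_\infty$\\\hline
$\sqrt P\le\sigma_g/(20\sqrt\lambda)$ & $\min\big\{G^2,\ G\sigma_g\min\{\sigma_g,\sqrt P\}/\sqrt{\lambda P}\big\}$\\
$24\sigma_g/\sqrt\lambda\le\sqrt P\le G/8$ & $G\sigma_l^4/(\sqrt\lambda\,P^{3/2})$\\
$\sqrt P\ge6G/\sqrt\lambda$ & $0$
\end{tabular}
\end{center}

\emph{The power thresholds have the optimal order.} Take $\sigma_g=G$ in Theorem \ref{th:low}(b). The floor is then of order $G^2$ for $P\le Q^2G^2/(400\lambda)$, while it is zero for $P\ge36Q^2G^2/\lambda$. With exact local gradients, the floor is positive for $P\le Q^2\sigma_g^2/(400\lambda)$ and zero for $P\ge144Q^2\sigma_g^2/\lambda$, however large $G$ is.

\emph{Sparsification does not amplify the bias caused by gradient noise.} Suppose $\rho\ge\varsigma$. By \eqref{eq:huber} below, the limiting time average of $\E\min\{\|\nabla f\|^2,\rho\|\nabla f\|\}$ is at most $s^4/(2c^2)$. Since $s^2/c\le\rho$, that of $\E\|\nabla f\|$ is $O(s^2/c)$. This extends the single-device guarantee of \cite{kolo} to the full protocol, with no dependence on $\lambda$, $G$ or $\sigma_g$.

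\emph{Rescaling trades the floor for estimation noise.} Run the protocol on $f/\varkappa$ with learning rates $\varkappa\eta_t$, where $\varkappa=6QG/\sqrt{\lambda P}$. Then Theorem \ref{th:conv}(ii) holds for $f$ at any power, with $\nu_t^2$ multiplied by $\varkappa^2$. Ruling out clipping through the bound on the sparsified update in \cite{wen} would require a multiplier larger by a factor of order $d/k$.

\section{Conclusions}
We have replaced the floor \eqref{eq:old} by one that vanishes at a power of optimal order, and we have matched it by lower bounds in the power-limited regime. Three points remain open: the factor $H^3$, the exact constants in the thresholds, and the tightness of $\Lambda_l$ when $G<8Q\max\{c,s\}$. The lower bounds concern this protocol and do not apply to schemes that also compensate the clipping error.

\appendices
\section{Proof of Theorem \ref{th:conv}}\label{ap:conv}

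Write $\kappa=3/\sqrt\lambda$, so that $c=4\kappa\rho$. Let $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, applied entrywise to vectors. Let $\av_r(x)$ be the mean of the $r$ largest magnitudes of the entries of $x$; this is a norm. A set is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. The projection onto a convex set $K$ is $\Pi_K$.

The first step of the next proof adapts the averaging invariants used in cup games \cite{dietz,bender}. The second step makes them robust to noise.

\begin{lemma}[Invariant Set of the Memory]\label{le:inv}
Let $U\subset\mathbb R^d$ be nonempty, compact, convex and symmetric. Put $n=\lceil d/k\rceil$, $a_r=\max_{u\in U}\av_r(u)$ and
\[
\ell(U)=\max_{u\in U}\|u\|+\sqrt k\Big(\frac{a_d}\lambda+\sum_{j=1}^{n-1}a_{jk}\Big).
\]
There is a compact convex set $K\ni0$ with the following property. For all $e,z\in\mathbb R^d$ and $\mu\in U$, the vectors $w=e+\mu+z$ and $h=\Top(w)$ satisfy
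\begin{equation}\label{eq:inv}
(\|h\|-\ell(U))_+^2+\dist(w-h,K)^2\le\|e-\Pi_Ke+z\|^2 .
\end{equation}
If $U$ is the ball of radius $\varrho$, then $\ell(U)\le\kappa\varrho$ and $K=\varrho K_1$, where $K_1$ lies in the ball of radius $2/\lambda$.
\end{lemma}
\begin{IEEEproof}
Let $r_0=1$ and $r_j=\min\{jk,d\}$ for $1\le j\le n$. Let $b_n=(1/\lambda-1)a_d$ and $b_{j-1}=b_j+a_{r_j}$. Define
\[
K=\{x:\av_{r_j}(x)\le b_j\text{ for }0\le j\le n\}.
\]
Take $p\in K+U$, and let $S$ index any $k$ largest entries of $p$ in magnitude. Deleting the largest entries of a list does not raise its mean. Hence, for $0\le j<n$,
\[
\av_{r_j}(p_{S^c})\le\av_{r_{j+1}}(p)\le b_{j+1}+a_{r_{j+1}}=b_j .
\]
Also $\av_d(p_{S^c})\le(1-\lambda)\av_d(p)\le(1-\lambda)a_d/\lambda=b_n$. Thus
\begin{equation}\label{eq:cup}
p_{S^c}\in K,\qquad\|p_S\|\le\sqrt k\,b_0+\max_{u\in U}\|u\|=\ell(U).
\end{equation}

Now let $p$ be the projection of $w$ onto the symmetric convex set $K+U$. Suppose that $|w_i|\ge|w_j|$ but $|p_i|<|p_j|$. Swap these two magnitudes in $p$ and give them the signs of $w_i$ and $w_j$. The result is a different point of $K+U$ that is no farther from $w$, which contradicts uniqueness of the projection. So the set $S$ selected by $\Top$ for $w$ also indexes $k$ largest entries of $p$. By \eqref{eq:cup}, the left side of \eqref{eq:inv} is at most
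\[
\|w_S-p_S\|^2+\|w_{S^c}-p_{S^c}\|^2=\|w-p\|^2\le\|w-(\Pi_Ke+\mu)\|^2 ,
\]
which proves \eqref{eq:inv}.

The construction is homogeneous in $U$. For the unit ball, $a_r=r^{-1/2}$. If $n\ge2$, then $\ell(U)\le1+\lambda^{-1/2}+2\sqrt{n-1}-1\le\kappa$. If $n=1$, then $\ell(U)=2\le\kappa$. Finally, every $x\in K_1$ satisfies
$\|x\|^2\le\|x\|_1\|x\|_\infty\le(\sqrt d/\lambda)(\kappa/\sqrt k)=3/\lambda^2$.
\end{IEEEproof}

\subsection{Normalized dynamics}
We drop the device index and denote averages over devices by a bar. Let $\E_t$ be the expectation given the history before round $t$. Put
\[
g_t=\nabla f(\theta_t),\quad\mu_t=\nabla f_i(\theta_t),\quad u_t=\Delta_{i,t}/\gamma_t,\quad e_t=m_{i,t+1}/\gamma_t,\quad r_t=\gamma_{t-1}/\gamma_t,
\]
with $e_{-1}=0$, $\gamma_{-1}=\gamma_0$ and $g_{-1}=g_0$. The protocol becomes
\begin{gather*}
w_t=r_te_{t-1}+u_t,\quad h_t=\Top(w_t),\quad e_t=w_t-h_t,\\
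x_t=\clip(h_t,c)=\alpha_th_t,\qquad\theta_{t+1}=\theta_t-\gamma_t(\bar x_t+n_t),
\end{gather*}
where $\alpha_t=\min\{1,c/\|h_t\|\}$, $\E_tn_t=0$ and $\E_t\|n_t\|^2\le\nu_t^2$. The vectors $g_t$, $\mu_t$ and $u_t$ have norm at most $G$.

Let $\xi_t$ be the average of the $Q$ sampling errors of the round. Since $\|\theta_i^{t,q}-\theta_t\|\le q\eta_tG$, we can write $u_t=\mu_t+\xi_t+\delta'_t$ with
\[
\E_t\xi_t=0,\quad\E_t\|\xi_t\|^2\le s^2,\quad\|\xi_t\|\le2G,\quad\|\delta_t'\|\le L\gamma_tG/2 .
\]
From $\|u_t-g_t\|^2\le\|\mu_t-g_t+\xi_t\|^2+2\langle u_t-g_t,\delta'_t\rangle$ we get
\begin{equation}\label{eq:disp}
\E_t\|u_t-g_t\|^2\le\varsigma^2+2L\gamma_tG^2 .
\end{equation}
As $\|e_t\|\le\sqrt{1-\lambda}\,\|w_t\|$, condition \eqref{eq:step} gives $\|r_te_{t-1}\|\le(1-\lambda/4)\|w_{t-1}\|$. By induction, $w_t$, $h_t$, $e_t$ and $r_te_{t-1}$ have norm at most $B$. It follows that $\|w_t-e_{t-1}\|\le G+\lambda B/4=2G$. Applying Lemma \ref{le:inv} inductively, with $z=0$ and the ball of radius $2G$, yields
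\begin{equation}\label{eq:peak}
\|h_t\|\le6G/\sqrt\lambda,\qquad\text{and hence}\qquad\alpha_t\ge\Gamma .
\end{equation}

\subsection{Proof of part (ii)}
By \eqref{eq:peak}, $x_t=h_t$. The rest is the virtual-iterate argument of \cite{stich,basu}. The point $\tilde\theta_t=\theta_t-\gamma_{t-1}\bar e_{t-1}$ satisfies $\tilde\theta_{t+1}=\tilde\theta_t-\gamma_t(\bar u_t+n_t)$. Put $\epsilon_t=L\gamma_tB$. Then $\|\nabla f(\tilde\theta_t)-g_t\|\le\epsilon_t$ and $\|\bar\delta'_t\|\le\epsilon_t/8$. Therefore
\begin{align*}
\langle\nabla f(\tilde\theta_t),\E_t\bar u_t\rangle&\ge\|g_t\|^2-\tfrac98\epsilon_t\|g_t\|-\tfrac18\epsilon_t^2\ge\tfrac34\|g_t\|^2-\tfrac32\epsilon_t^2,\\
\E_t\|\bar u_t+n_t\|^2&\le4\big(\|g_t\|^2+\epsilon_t^2/64+s^2/R+\nu_t^2\big).
\end{align*}
Smoothness and $L\gamma_t\le1/8$ give
\[
\E_tf(\tilde\theta_{t+1})\le f(\tilde\theta_t)-\tfrac12\gamma_t\|g_t\|^2+2\gamma_t\epsilon_t^2+2L\gamma_t^2(s^2/R+\nu_t^2).
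\]
Summing over $t$ proves (ii).

\subsection{Proof of part (i)}
All sums run over $t<T$. Let $Y=L\sum\gamma_t^2(1+\nu_t/c)$, so that $Z=B^2(\gamma_0+Y)$. We repeatedly use
\begin{equation}\label{eq:slow}
G\le B/4,\qquad c\le3B/2,\qquad\sum\gamma_{t-1}\E\|g_t-g_{t-1}\|\le cY .
\end{equation}
Smoothness and $\|\bar x_t\|\le B$ give
\begin{equation}\label{eq:desc}
\sum\gamma_t\E\langle g_t,\bar x_t\rangle\le F_0+L\sum\gamma_t^2\nu_t^2+Z .
\end{equation}
We take either $\beta_t=\Gamma$ or $\beta_t=\min\{1,\rho/\|g_t\|\}$. In both cases $\beta_tg_t$ and $(1-\beta_t)g_t$ are $1$-Lipschitz functions of $g_t$. Let $\Phi(g,w)=\sum_j(g_jw_j)_-$. Splitting $\alpha_t=\beta_t-(\beta_t-\alpha_t)_++(\alpha_t-\beta_t)_+$ yields
\begin{equation}\label{eq:split}
\langle g_t,x_t\rangle\ge\beta_t\langle g_t,h_t\rangle-\|g_t\|(\beta_t\|h_t\|-c)_+-(\alpha_t-\beta_t)_+\Phi(g_t,h_t).
\end{equation}
We bound the three terms separately.

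\emph{1) The main term.} We have $\gamma_th_t=\gamma_tu_t+\gamma_{t-1}e_{t-1}-\gamma_te_t$. Summation by parts, $\bar\mu_t=g_t$ and \eqref{eq:slow} give
\begin{equation}\label{eq:I}
\sum\gamma_t\E\beta_t\langle g_t,\bar h_t\rangle\ge\sum\gamma_t\E\beta_t\|g_t\|^2-\tfrac12G^2Y-BcY-\gamma_0GB
\ge\sum\gamma_t\E\beta_t\|g_t\|^2-2Z .
\end{equation}

\emph{2) Entries sent with the wrong sign.} In its second argument, $\Phi$ is subadditive, positively homogeneous, and additive over disjoint supports. In its first argument it is $\|w\|$-Lipschitz. Moreover $\Phi(g,u)\le\|u-g\|^2/4$. With $p_t=(1-\beta_t)g_t$, these facts give
\[
\gamma_t\Phi(p_t,h_t)+\gamma_t\Phi(p_t,e_t)\le\gamma_{t-1}\Phi(p_{t-1},e_{t-1})+\gamma_{t-1}B\|g_t-g_{t-1}\|+\tfrac14\gamma_t(1-\beta_t)\|u_t-g_t\|^2 .
\]
Summing, and using \eqref{eq:disp} and \eqref{eq:slow}, we obtain
\begin{equation}\label{eq:II}
\sum\gamma_t\E(1-\beta_t)\Phi(g_t,h_t)\le\frac{\varsigma^2}4\sum\gamma_t\E(1-\beta_t)+2Z .
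\end{equation}
Next let $\Psi(g,w)=\sum_jg_j^2\mathbf 1\{g_jw_j<0\}=\sum_j(g_j\operatorname{sgn}w_j)_-^2$. In $w$, it is subadditive, invariant under positive scaling, and additive over disjoint supports. In $g$, it is $2G$-Lipschitz on the ball of radius $G$. Also $\Psi(g,u)\le\|u-g\|^2$. Hence
\[
\Psi(g_t,h_t)+\Psi(g_t,e_t)\le\Psi(g_{t-1},e_{t-1})+2G\|g_t-g_{t-1}\|+\|u_t-g_t\|^2 .
\]
Multiplying by $\gamma_t\le\gamma_{t-1}$ and summing gives $\sum\gamma_t\E\Psi(g_t,h_t)\le\varsigma^2\Sigma_T+Z$. By Cauchy--Schwarz, $\alpha_t\Phi\le c\sqrt\Psi\le\frac c2(\varsigma+\Psi/\varsigma)$ at $(g_t,h_t)$. Thus
\begin{equation}\label{eq:III}
\sum\gamma_t\E\,\alpha_t\Phi(g_t,h_t)\le c\varsigma\Sigma_T+Z\qquad\text{if }c\le\varsigma .
\end{equation}

\emph{3) Large messages.} Put $X_t=(\|h_t\|-\kappa(\|g_t\|+\sigma_g))_+$, $\psi_t=\min\{\|g_t\|,\rho\}$ and
\[
V(g,e)=\min\{\|g\|,\rho\}\,\dist\big(e,(\|g\|+\sigma_g)K_1\big)^2 .
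\]
For $\|e\|\le B$ and $\|g\|\le G$, this function is Lipschitz in $g$ with constant $B^2+G\cdot2B\cdot2/\lambda=2B^2$. Let $\delta_t=\delta_t'+(r_t-1)e_{t-1}$. Then $\|\delta_t\|\le2G$ and $\sum\gamma_t\|\delta_t\|\le GY/2+\gamma_0B$. Apply Lemma \ref{le:inv} with $z=\xi_t+\delta_t$ and the ball of radius $\|g_t\|+\sigma_g$, which contains $\mu_t$. Expanding the square and using $\E_t\xi_t=0$, we get
\[
\E_t\big[\psi_tX_t^2+V(g_t,e_t)\big]\le V(g_{t-1},e_{t-1})+2B^2\|g_t-g_{t-1}\|+\psi_ts^2+4B\rho\,\E_t\|\delta_t\| .
\]
Multiply by $\gamma_t\le\gamma_{t-1}$ and sum. Since $\rho\le c/12$,
\begin{equation}\label{eq:IV}
\sum\gamma_t\E\psi_tX_t^2\le s^2\sum\gamma_t\E\psi_t+3cZ .
\end{equation}

\emph{4) Conclusion.} First take $\beta_t=\Gamma$. The middle term of \eqref{eq:split} vanishes by \eqref{eq:peak}. Bound the last term by \eqref{eq:III} if $c\le\varsigma/4$, and by \eqref{eq:II} otherwise. With \eqref{eq:desc} and \eqref{eq:I}, this gives
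\[
\Gamma\Sigma_T\mathcal G_T\le F_0+L\sum\gamma_t^2\nu_t^2+5Z+\min\{\varsigma^2/4,c\varsigma\}\Sigma_T ,
\]
which proves the second case of \eqref{eq:main}.

Now let $\rho\ge\varsigma$ and take $\beta_t=\min\{1,\rho/\|g_t\|\}$. Then $\beta_t\kappa(\|g_t\|+\sigma_g)\le2\kappa\rho=c/2$, so
\[
\|g_t\|(\beta_t\|h_t\|-c)_+\le\|g_t\|(\beta_tX_t-c/2)_+\le\psi_tX_t^2/(2c).
\]
We also have
\[
\frac{\psi_ts^2}{2c}\le\frac{\beta_t\|g_t\|^2}4+\frac{s^4}{4c^2},\qquad(1-\beta_t)\varsigma^2\le\beta_t\|g_t\|^2 .
\]
The first inequality uses $\psi_t^2\le\beta_t\|g_t\|^2$. The second holds because $\beta_t<1$ implies $\beta_t\|g_t\|^2\ge\rho^2$. Combining these with \eqref{eq:desc}--\eqref{eq:II} and \eqref{eq:IV} yields
\begin{equation}\label{eq:huber}
\frac12\sum\gamma_t\E\beta_t\|g_t\|^2\le F_0+L\sum\gamma_t^2\nu_t^2+7Z+\frac{s^4}{4c^2}\Sigma_T .
\end{equation}
Since $\beta_t\ge\Gamma$, the first case of \eqref{eq:main} follows.\hfill$\blacksquare$

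\section{Proof of Theorem \ref{th:up}}\label{ap:up}

The bound $G^2$ is immediate. We have $\Sigma_T\to\infty$ and $\sum_t\gamma_t^2<\infty$. So Theorem \ref{th:conv} gives $\mathcal G_\infty=0$ if $c\sqrt\lambda\ge6G$, and $\mathcal G_\infty\le\Lambda/\Gamma$ otherwise. If $c\sqrt\lambda\ge12\varsigma$, then $\Lambda\le\Lambda_l$. If not, then $c\sqrt\lambda<17\max\{s,\sigma_g\}$, and there are three cases.
\begin{itemize}
\item If $s\le\sigma_g$, the indicator equals one and $\Lambda\le2\Lambda_g$.
\item If $\sigma_g<s$ and $c\le s$, then $\Lambda\le2\Lambda_l$.
\item Otherwise $\sigma_g<s<c<17s/\sqrt\lambda$.
\end{itemize}
It remains to treat the last case. Put $b=s^2/c$. Then $\Lambda_l=b^2$, $\Lambda_g=\sigma_g^2$ and $\ln(ec/s)\le4H$.

Consider a window of $W$ consecutive rounds, relabeled $1,\dots,W$, and condition on the history before it. Let $g=g_1$ and $\mu=\mu_1$. In this appendix we define $\delta_t$ by
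\[
w_t=e_{t-1}+\mu+\xi_t+\delta_t ,
\]
so that $\|\delta_t\|\le4G$. Recall that $\gamma_t\to0$, $r_t\to1$, and $\nu_t$ is bounded. Hence every window that starts after some round $t(W)$, which depends only on $W$ and the system parameters, satisfies
\begin{equation}\label{eq:late}
\sum_{t=1}^W\E\big(\|\delta_t\|+\|g_t-g\|\big)\le G,\qquad\gamma_1/\gamma_W\le1+1/W .
\end{equation}
We consider only such windows. Write $\wa X=\frac1W\sum_{t=1}^W\E X_t$. The symbol $o(1)$ refers to $W\to\infty$, uniformly over instances, histories and these windows.

\subsection{The norm of the message concentrates}
By changing signs and permuting coordinates in the analysis, assume $\mu_{(1)}\ge\dots\ge\mu_{(d)}\ge0$ are the entries of $\mu$. Let
\[
\ell_\mu=\max\Big\{\|\Top\mu\|,\ \max_{r>k}\frac{r\mu_{(r)}}{\sqrt k}\Big\}.
\]
Summing the bounds $\mu_{(r)}\le\sqrt k\,\ell_\mu/r$ gives $\|\mu\|_1\le\sqrt kH\ell_\mu$ and $\|\mu\|^2\le2\ell_\mu^2$. Also $\ell_\mu\le\|\mu\|/\sqrt\lambda$. Take $U=\{u:\|u\|\le\|\mu\|,\ \|u\|_1\le\|\mu\|_1\}$, for which $a_r\le\|\mu\|_1/r$. Then $\ell(U)\le\sqrt2\,\ell_\mu+H(1+H)\ell_\mu$, and so
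\[
\ell(U)\le\ell_0:=\min\{4H^2\ell_\mu,\ \kappa\|\mu\|\}.
\]
Set $\ell_-=\max\{c,\ell_\mu/8\}$ and $\ell_+=\max\{c,2\ell_0\}$. Then $\ell_-\le\ell_+\le64H^2\ell_-$.

\emph{Upper tail.} Take expectations in \eqref{eq:inv} with $z=\xi_t+\delta_t$ and sum over the window. This gives $\wa{(\|h\|-\ell_0)_+^2}\le s^2+o(1)$. Since $\ell_+-\ell_0\ge c/2$ and $(x-c/2)_+\le x^2/(2c)$,
\begin{equation}\label{eq:ut}
\wa{(\|h\|-\ell_+)_+}\le b/2+o(1).
\end{equation}

\emph{Lower tail.} Suppose $\ell_->c$. We use a second-moment drift argument in the style of Kingman's bound \cite{kingman}. If $\ell_\mu=\|\Top\mu\|$, let $\mu'=\Top\mu$. Otherwise let $r>k$ attain the maximum in $\ell_\mu$, and let $\mu'$ equal $\mu_{(r)}$ on the first $r$ coordinates and zero elsewhere. In both cases
\[
0\le\mu'\le\mu,\qquad\langle\mu',w_t\rangle\le\ell_\mu\|h_t\| .
\]
In the second case this follows from $\av_r(w_t)\le\|h_t\|/\sqrt k$.

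Let $\tau_{t,j}=\min\{t-t',d\}$, where $t'$ is the last round of the window before $t$ in which coordinate $j$ was selected, and $t'=0$ if there is none. For $t\ge d$, at most $k$ coordinates share any one value of $\tau_{t,j}$ below $d$. So the $l$-th smallest value is at least $\lceil l/k\rceil$. In both cases this gives $\sum_j\tau_{t,j}\mu_j'^2\ge\ell_\mu^2/2$.

Define $y_{t,j}=\tau_{t,j}\mu'_j/2-w_{t,j}$ and $y_0=-e_0$. These vectors are bounded uniformly in $W$. Whether or not a coordinate was selected in round $t-1$, we have, entrywise,
\[
y_t+\mu'/2\le(y_{t-1})_+-\xi_t-\delta_t .
\]
Hence $\|(y_t)_+\|^2+\langle\mu',(y_t)_+\rangle\le\|(y_{t-1})_+-\xi_t-\delta_t\|^2$. Summing expectations gives $\wa{\langle\mu',y_+\rangle}\le s^2+o(1)$. If $t\ge d$ and $\|h_t\|<\ell_-$, then $\langle\mu',y_t\rangle\ge\ell_\mu^2/4-\ell_\mu^2/8=8\ell_-^2$. Therefore
\begin{equation}\label{eq:lt}
\wa{\mathbf 1\{\|h\|<\ell_-\}}\le s^2/(8\ell_-^2)+o(1).
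\end{equation}

Now define a truncated clipping factor:
\[
\omega(\ell)=\frac{c}{\min\{\ell_+,\max\{\ell_-,\ell\}\}},\qquad\omega_t=\omega(\|h_t\|),\qquad\omega^*=\frac c{\ell_-}\le1 .
\]
We have $x_t=\omega_th_t$ except in two situations. If $\|h_t\|>\ell_+$, the difference has norm at most $\omega^*(\|h_t\|-\ell_+)$. If $\|h_t\|<\ell_-$ and $\ell_->c$, it has norm at most $c$. By \eqref{eq:ut} and \eqref{eq:lt},
\begin{equation}\label{eq:trunc}
\wa{\|x-\omega h\|}\le\omega^*b+o(1).
\end{equation}

\subsection{The clipping factor is weakly correlated with the noise}
Fix a coordinate $j$. Let $0=t_0<t_1<\dots$ list $0$, the rounds in which $j$ is selected, and $W$. Put $I_l=(t_{l-1},t_l]$, $N_l=\sum_{t\in I_l}\xi_{t,j}$ and $\omega_0=\omega(\|\Top e_0\|)$. Up to an error of at most $|e_{0,j}|+|e_{W,j}|+\sum_t|\delta_{t,j}|$, the sum $\sum_t\omega_th_{t,j}$ equals $\sum_l\omega_{t_l}(|I_l|\mu_j+N_l)$. Define
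\[
q_j=\frac1W\E\sum_l|I_l|\omega_{t_l}\in[c/\ell_+,\omega^*],\qquad
V_j=\frac1W\E\sum_l(\omega_{t_l}-\omega_{t_{l-1}})^2,\qquad s_j^2=\wa{\xi_j^2}.
\]
Note that $\sum_js_j^2\le s^2$. The left endpoint of the interval containing $t$ is known before round $t$. Hence $\E\sum_l\omega_{t_{l-1}}N_l=0$ and $\E\sum_lN_l^2=Ws_j^2$. By Cauchy--Schwarz, $|\wa{\omega h_j}-q_j\mu_j|\le s_j\sqrt{V_j}+o(1)$. With \eqref{eq:trunc},
\begin{equation}\label{eq:prog}
\wa{\langle g,x\rangle}\ge\sum_jq_jg_j\mu_j-\omega^*b\|g\|-\sum_j|g_j|s_j\sqrt{V_j}-o(1).
\end{equation}

We bound $V_j$ through its truncated variations, a notion studied in \cite{loch}. Fix $\epsilon\in(0,c/2]$ and let $z_0=0$. Obtain $z'_t$ from $z_{t-1}$ by zeroing the entries selected in round $t-1$ and adding $\xi_t$. Set $(z_t,J_t)=(z'_t,0)$ if $\|z'_t\|\le\epsilon$, and $(z_t,J_t)=(0,z'_t)$ otherwise. Then
\[
\E\|z_t\|^2+\E\|J_t\|^2\le\E\|z_{t-1}\|^2+s^2 .
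\]
So $\wa{\|J\|^2}\le s^2$. As every nonzero $J_t$ has norm above $\epsilon$, we get $\wa{\|J\|}\le\min\{s,s^2/\epsilon\}$.

Let $\hat\ell_t=\|\Top(w_t-z_t)\|$ and $\hat\ell_0=\|\Top e_0\|$. The vector $w_t-z_t$ arises from $w_{t-1}-z_{t-1}$ (from $e_0$ if $t=1$) by zeroing entries and adding $\mu+\delta_t+J_t$. The map $\|\Top(\cdot)\|$ is a norm, is at most the Euclidean norm, and does not grow when entries are zeroed. Therefore
\[
\big|\hat\ell_t-\|h_t\|\big|\le\epsilon,\qquad\hat\ell_t\le\hat\ell_{t-1}+\|\mu\|+\|\delta_t\|+\|J_t\| .
\]
For $x\ge0$ we have $0\le\omega(\ell)-\omega(\ell+x)\le\omega(\ell+x)x/c$. Thus $\hat\omega_t=\omega(\hat\ell_t)$ satisfies $|\hat\omega_t-\omega_t|\le\omega^*\epsilon/c$ and $\hat\omega_t\le\min\{2\omega_t,\omega^*\}$. It also satisfies
\[
(\hat\omega_{t_{l-1}}-\hat\omega_{t_l})_+\le\frac{\hat\omega_{t_l}}c\sum_{t\in I_l}\big(\|\mu\|+\|\delta_t\|+\|J_t\|\big).
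\]
The total variation of a sequence in $[0,1]$ is at most one plus twice its total decrease. Hence, uniformly in $\epsilon$,
\[
\frac1W\E\sum_l\Big(|\omega_{t_l}-\omega_{t_{l-1}}|-\frac{2\omega^*\epsilon}c\Big)_+\le\frac{4q_j\|\mu\|+2\omega^*\min\{s,s^2/\epsilon\}}c+o(1).
\]
For $|x|\le\omega^*$ we have $x^2=\frac{4\omega^*}c\int_0^{c/2}(|x|-2\omega^*\epsilon/c)_+\,d\epsilon$. Integrating and using $\ln(ec/s)\le4H$ gives
\begin{equation}\label{eq:V}
V_j\le8\omega^*q_j\|\mu\|/c+32H(\omega^*s/c)^2+o(1).
\end{equation}

\subsection{Progress in a window}
Let $S=\sum_jq_jg_j^2$. From $q_j\ge c/\ell_+$ we get $S\ge\Gamma\|g\|^2$ and $\omega^*\|g\|\le8H\sqrt S$. From $q_j\le1$ and Assumption 3 we get $\sum_jq_jg_j\mu_j\ge S/2-\sigma_g^2/2$. Insert \eqref{eq:V} in \eqref{eq:prog} and apply Cauchy--Schwarz:
\[
\wa{\langle g,x\rangle}\ge\frac S2-\frac{\sigma_g^2}2-\sqrt{8S\omega^*b\|\mu\|}-7\sqrt H\,\omega^*b\|g\|-o(1).
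\]
The first square root is at most $S/8+16\omega^*b\|g\|+16b\sigma_g$. Moreover, $16b\sigma_g\le\sigma_g^2/4+256b^2$ and $23\sqrt H\omega^*b\|g\|\le S/8+CH^3b^2$. Thus
\begin{equation}\label{eq:win}
\wa{\langle g,x\rangle}\ge S/4-3\sigma_g^2/4-CH^3b^2-o(1).
\end{equation}
When $\rho\ge2\sigma_g$, the term in $\sigma_g^2$ can be removed as follows.
\begin{itemize}
\item If $\|g\|>\rho$, then $\|\mu\|\le3\|g\|/2$, so $q_j\ge\rho/\|g\|$ and $S\ge\rho^2\ge4\sigma_g^2$. Hence $S/4-3\sigma_g^2/4\ge S/16$.
\item If $\|g\|\le\rho$, then $2\ell_0\le3\kappa\rho<c$ at every device. So $\omega\equiv1$, $q_j=1$ and $V_j=0$. Averaging \eqref{eq:prog} over devices gives $\wa{\langle g,\bar x\rangle}\ge\|g\|^2/2-b^2/2-o(1)$.
\end{itemize}
In all cases,
\[
\wa{\langle g,\bar x\rangle}\ge\frac\Gamma{16}\|g\|^2-CH^3b^2-\sigma_g^2\mathbf 1\{\rho<2\sigma_g\}-o(1).
\]
By \eqref{eq:late}, replacing $g$ by $g_t$ and the weights $1/W$ by weights proportional to $\gamma_t$ changes each side by $o(1)$. Sum over consecutive windows and use \eqref{eq:desc}. At most $t(W)+W+1$ rounds are left uncovered. Divide by $\Sigma_T$, let $T\to\infty$, and then let $W\to\infty$. Since $\rho<2\sigma_g$ means $c\sqrt\lambda<24\sigma_g$, the theorem follows.\hfill$\blacksquare$

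\section{Proof of Theorem \ref{th:low}}\label{ap:low}

We build a loss on which the clipping bias first pushes the model up a gentle slope. The model then descends a slope of order $G$ in a direction spread over many coordinates. Sparse clipped messages make this descent slow. The skewed gradients that cause the ascent follow the examples in \cite{chen,kolo}.

We take $\theta_0=0$ and zero estimation error. In both parts of the theorem, $\Gamma=c\sqrt\lambda/(12G)$. In part (a) we may assume $s>0$.

\subsection{The instances}
If $\lambda\le1/2$, let $n_0=\lfloor1/(2\lambda)\rfloor$. Consider vectors that are constant on each of the first $2n_0$ blocks of $k$ consecutive coordinates and zero elsewhere. On these vectors $\Top$ keeps exactly one block. In the orthonormal basis of normalized block indicators, the protocol therefore acts on $\mathbb R^{2n_0}$ with Top-$1$ sparsification.

If $\lambda>1/2$, then $k\ge2$. We let $n_0=1$ and use only the first two coordinates, so that $h_t=u_t$. In both cases $n_0\ge1/(4\lambda)$.

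Let $\mathbf a$ and $\mathbf b$ be the unit vectors with equal positive entries on the first $m\le n_0$ and on the last $n_0$ coordinates, respectively. The stochastic gradient at a device is $\nabla f(\theta)+(\zeta-p)\mathbf a$, with the following choices.

(a) Let $m=1$, $J=4Q\max\{c,s\}$, $\pi=\sigma_l^2/J^2$ and $p=\pi J/4=s^2/(16\max\{c,s\})$. At each query, independently, $\zeta=J-3p$ with probability $\pi$, and $\zeta=-3p$ otherwise. Then $\zeta$ has mean $p$ and variance at most $\sigma_l^2$, and $f_i=f$.

(b) Let $m=\lceil100c^2/\sigma_g^2\rceil$, which is at most $n_0$ by hypothesis. Set $\zeta=\sigma_g/2$ at $\lfloor R/3\rfloor$ devices and $\zeta=-\sigma_g/10$ at the others. The first group is a fraction between $1/5$ and $1/3$ of the devices. Let $p\in[\sigma_g/50,\sigma_g/10]$ be the average of $\zeta$, and let $f_i=f+(\zeta-p)\langle\mathbf a,\cdot\rangle$. The gradients are exact, and $|\zeta-p|\le\sigma_g/2$.

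In both instances, $|\zeta-p|\le G/2$, $p\le G/10$, and the device average of $\E|\zeta|$ is at most $9p$. Put
\[
\vartheta=\tfrac15\min\{p,c\},\qquad\epsilon=\min\Big\{\frac\Gamma{3\sqrt{n_0}},\frac pG\Big\}\le\sqrt\lambda,\qquad D=\tfrac12\vartheta\Sigma_T .
\]
Then $p\vartheta\ge\Lambda_l/C$ in (a), and $p\vartheta\ge\Lambda_g/C$ in (b). With $y=\langle\mathbf a,\theta\rangle$ and $z=\langle\mathbf b,\theta\rangle$, define
\[
F(\theta)=py-\phi\big(z+\epsilon(y-D)\big),\qquad\phi(0)=0,\quad\phi'(x)=\tfrac14\min\{Lx_+,G\}.
\]
The gradient of $F$ is $L/2$-Lipschitz and has norm at most $G/2$.

To make the loss bounded below, let $f=\psi\circ F$. Here $\psi(x)=x$ for $x\ge-K_0$, and $\psi'$ falls linearly to zero as $x$ decreases to $-K_0-G^2/L$, below which it is zero. Then Assumptions 1--4 hold and $F_0\le K_0+G^2/L$. We analyze the run on $F$. We then choose $K_0$, independent of $T$, so that the run on $f$ coincides with it for long enough.

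\subsection{Drift estimates}
In the run on $F$, we have $u_t=\zeta_t\mathbf a-\chi_t(\mathbf b+\epsilon\mathbf a)$. Here $\zeta_t$ and $\chi_t\in[0,G/4]$ are the averages of $\zeta$ and $\phi'$ over the device's $Q$ steps. For an interval $I$ of rounds, write $|I|=\sum_{t\in I}\gamma_t$ and $\chi(I)=\sum_{t\in I}\gamma_t\bar\chi_t$. Let $\Delta_I$ denote an increment over $I$. Terms written $O(1)$ are bounded by deterministic constants independent of $T$ and $I$.

The variables $\zeta_t$ are bounded and independent, and $\sum_t\gamma_t^2<\infty$. By Kolmogorov's maximal inequality, the following event has probability at least $1/2$: for all devices and all $I$, the sums $\sum_I\gamma_t\clip(\zeta_t,c)$ and $\sum_I\gamma_t|\zeta_t|$ are within $O(1)$ of their means. We claim that, on this event,
\begin{align}
\Gamma\chi(I)-O(1)\le\Delta_Iz,&\qquad|\Delta_Iz|\le2c\sqrt\lambda\,|I|,\label{eq:z}\\
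\vartheta|I|-3\sqrt{n_0}\,\chi(I)-O(1)\le\Delta_Iy,&\qquad|\Delta_Iy|\le50\vartheta|I|+O(1).\label{eq:y}
\end{align}

\emph{Proof of \eqref{eq:z}.} On the last $n_0$ coordinates all inputs are nonpositive, and so are all outputs. Let $o_t$ be the $\ell_1$-norm of $h_t$ on these coordinates. Since the memory is bounded,
\begin{equation}\label{eq:o}
\sum_I\gamma_t\bar o_t=\sqrt{n_0}\,\chi(I)+O(1).
\end{equation}
With $\alpha_t\ge\Gamma$, this gives the first bound. The second follows from $|\langle\mathbf b,x_t\rangle|\le c/\sqrt{n_0}$.

\emph{Second bound in \eqref{eq:y}.} Entrywise, $\gamma_t(|h_t|+|e_t|)\le\gamma_{t-1}|e_{t-1}|+\gamma_t|u_t|$. Also $\langle\mathbf a,|u_t|\rangle\le|\zeta_t|+p$. Hence $|\Delta_Iy|\le10p|I|+O(1)$. Trivially $|\Delta_Iy|\le c|I|$, and the bound follows.

\emph{First bound in \eqref{eq:y}, instance (a).} We have $\zeta_t=-3p$ with probability at least $1-Q\pi\ge15/16$, and $Q\pi c\le\min\{p,c/16\}$. Thus
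\[
\E\clip(\zeta_t,c)\le-\big(\tfrac{15}{16}-\tfrac13\big)\min\{3p,c\}\le-\vartheta .
\]
Let $\lambda\le1/2$. The first coordinate is either selected or no larger in magnitude than the selected one, so $|e_{t,1}|\le o_t$. Therefore
\[
\gamma_t|h_{t,1}-\zeta_t|\le\gamma_t\chi_t+\gamma_to_t+\gamma_{t-1}o_{t-1}.
\]
Since $x_{t,1}=\clip(h_{t,1},c)$ and clipping is $1$-Lipschitz, the bound follows from \eqref{eq:o}. If $\lambda>1/2$, it follows from $|x_{t,1}-\clip(\zeta_t,c)|\le\|u_t-\zeta_t\mathbf a\|\le2\chi_t$.

\emph{First bound in \eqref{eq:y}, instance (b).} If $\lambda>1/2$, then $c\le\sigma_g/10$. The device average of $\clip(\zeta_t,c)$ is then at most $-c/3$, and the previous argument applies.

Let $\lambda\le1/2$, and consider a device of the second group at a round $t\ge m$. Its inputs on each of the first $m$ coordinates are at most $-\sigma_g/(10\sqrt m)$. One of these coordinates was not selected in the last $m-1$ rounds. As $r_t\ge1$, its magnitude is at least $\sigma_g\sqrt m/10\ge c$. So either $\langle\mathbf a,x_t\rangle=-c/\sqrt m$, or $\langle\mathbf a,x_t\rangle=0$ and $o_t\ge c$. At every other device, $\langle\mathbf a,x_t\rangle\le c/\sqrt m$. Hence
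\[
\langle\mathbf a,\bar x_t\rangle\le-\frac c{3\sqrt m}+\bar o_t\le-\vartheta+\bar o_t ,
\]
where we used $c/\sqrt m\ge\min\{c,p\}/\sqrt2$. Now apply \eqref{eq:o}. This proves the claim.

\subsection{Time spent on the steep slope}
By \eqref{eq:z}, \eqref{eq:y} and the choice of $\epsilon$,
\begin{equation}\label{eq:cross}
\Delta_I(z+\epsilon y)\ge\epsilon\vartheta|I|-O(1).
\end{equation}
Let $t_1$ be the first round in which some $\chi_t$ is positive. Up to that round $z=0$, and before it $y\le D$. By \eqref{eq:y}, $\Sigma_{t_1}\le\Sigma_T/2+O(1)$, and $F\ge-O(1)$ up to round $t_1$. Global and local iterates move by $O(1)$ per round. So at round $t_1$ we have $y=D+O(1)$ and $F=pD+O(1)$.

By \eqref{eq:z} and \eqref{eq:y}, $|\Delta_IF|\le(50p\vartheta+Gc\sqrt\lambda)|I|+O(1)$. Consider the longest interval that starts at $t_1$ and has weight $|I|$ at most
\[
\Sigma'=\frac{pD}{50p\vartheta+Gc\sqrt\lambda}\le\frac{\Sigma_T}{100}.
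\]
For large $T$ it ends before round $T$. Until its end, $F\ge-O(1)$ at all global and local iterates. Choose $K_0$ larger than this constant. The runs on $f$ and $F$ then coincide until the end of the interval.

By \eqref{eq:cross}, $z+\epsilon(y-D)\ge G/L$ on the whole interval, apart from an initial part of weight $O(1)$. At these rounds $\|\nabla f\|\ge G/4$. Our event has probability at least $1/2$, so
\[
\liminf_{T\to\infty}\mathcal G_T\ge\lim_{T\to\infty}\frac12\cdot\frac{G^2}{16}\cdot\frac{\Sigma'-O(1)}{\Sigma_T}
=\frac{G^2}{64}\cdot\frac{p\vartheta}{50p\vartheta+Gc\sqrt\lambda}
\ge\frac1C\min\Big\{G^2,\frac{p\vartheta}\Gamma\Big\}.
\]
This proves both parts.\hfill$\blacksquare$

\end{document}
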